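# A sharp asymptotic bound on how often rank tests are inconclusive with arbitrarily missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test can be applied to incomplete data by considering every possible imputation, as Zeng, Adams and Bodenham do for the Ansari–Bradley test. The outcome is then significant, non-significant or inconclusive. This work determines how rare the third outcome can be, over all non-randomised rank tests for distinct data. Suppose that samples of comparable sizes $n$ and $m$ each lose a fraction $s$ of their values completely at random, and that $2s\sqrt{nm/(n+m)}\to\tau$. Under the null hypothesis or a local alternative, a rank test whose complete-data rejection probability tends to $\Phi(z)$ is inconclusive with limiting probability at least $\Phi(z+\tau)-\Phi(z-\tau)$. The one-sided quartile test attains this bound. The one-sided Ansari–Bradley test gives the same expression with $\sqrt3\,\tau$ in place of $\tau$. We also obtain sharp bounds on the two conclusive outcomes when the missing fractions differ. The results follow from an isoperimetric inequality for subsequences of binary words with prescribed letter counts.

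## 1 Introduction

When the reason for missing values is unknown, a cautious analyst may accept only those conclusions that hold whatever the values are. Zeng, Adams and Bodenham (2025) make this practical for scale testing by deriving tight bounds on the Ansari–Bradley statistic. They combine these with earlier bounds for the Wilcoxon–Mann–Whitney statistic (Zeng et al., 2024a) to obtain a location-scale test.

They also observe that their method is a sensitivity analysis with three outcomes: every imputation is significant, none is, or the imputations disagree. Each outcome appears in their hepatitis C example, where three missing values leave one comparison with $p$-value bounds of 0.0063 and 0.2389.

Since the Ansari–Bradley bounds are tight, that test can only be made more conclusive by changing the statistic. One could try other scores, the Lepage statistic, or a rejection region designed for the purpose. This work asks how much any such change can achieve.

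We answer the question asymptotically for all non-randomised rank tests, under the null hypothesis and local alternatives. The natural range is that of order $\sqrt N$ missing values, where $N=n+m$. When the two samples lose the same fraction completely at random, there are three conclusions.

1. Every rank test loses at least $\tau$ on the probit scale, both in its probability of rejecting and in its probability of not rejecting.
2. The one-sided quartile test loses exactly $\tau$, and the one-sided Ansari–Bradley test loses $\sqrt3\,\tau$. Hence, at equal complete-data rejection probability, the best rank test can lose exactly $\sqrt3$ times as many values as the one-sided Ansari–Bradley test for the same chance of a conclusion.
3. With many more than $\sqrt N$ missing values, every rank test whose complete-data rejection probability stays away from 0 and 1 is inconclusive with probability tending to one.

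For linear rank statistics these comparisons are elementary. The difficulty is that an arbitrary rejection region may depend on runs, parities or other fine features of the ranks, and need not have a Gaussian limit. Theorem 3.2 shows that such features never help.

## 2 Background

### 2.1 Rank tests and the three outcomes

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from continuous distributions. Write
$$N=n+m,\qquad p=n/N,\qquad q=m/N,\qquad \kappa=\sqrt{nm/N}.$$
The standard normal distribution function and density are $\Phi$ and $\phi$, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$.

Sorting the pooled data and recording the sample labels gives a *word* in the letters X and Y. Let $\mathcal W(a,b)$ be the set of words with $a$ letters X and $b$ letters Y. One word *contains* another if the second is a subsequence of the first, not necessarily a contiguous one.

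If $k$ values of the first sample and $l$ of the second are missing, the observed word lies in $\mathcal W(n-k,m-l)$. Its *completions* are the words of $\mathcal W(n,m)$ that contain it. These are exactly the words produced by imputing distinct values.

**Definition 2.1.** A *rank test* is a rejection region $R\subset\mathcal W(n,m)$. Its outcome on an observed word is *significant* if all completions lie in $R$, *non-significant* if none does, and *inconclusive* otherwise.

The definition includes the Ansari–Bradley and Lepage tests, and the Holm–Bonferroni combination used by Zeng et al. (2025). A procedure that uses valid but loose bounds is inconclusive at least as often as the definition indicates.

### 2.2 The asymptotic setting

A *local alternative* is a sequence of densities $f_{1,N},f_{2,N}$ for the two samples such that
$$\sqrt N\big(\sqrt{f_{i,N}}-\sqrt f\big)\to\tfrac12 s_i\sqrt f\quad\text{in }L^2,\qquad i=1,2,$$
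for some density $f$ and mean-zero functions $s_i\in L^2(f)$. Normal samples whose locations and scales differ by constant multiples of $N^{-1/2}$ are an example.

**Condition 2.2.** As $N\to\infty$, $p$ converges to a limit in $(0,1)$. The data follow either a common continuous distribution or a local alternative. The counts $k,l$ are non-random, and the missing indices are chosen independently of the data. The quantities
$$\sigma_X=\kappa k/n,\qquad \sigma_Y=\kappa l/m$$
have finite limits, which we denote by the same symbols.

The data are thus missing completely at random, but the analyst does not assume this.

### 2.3 Related work

Bounds over all imputations have been derived for particular two-sample statistics by Zeng et al. (2024a, 2024b, 2025). Kitagawa (2008) characterises the population-level differences that missing outcomes can explain. Ylvisaker (1977), Rieder (1982) and Ke and Avella Medina (2026) study how many altered observations change the decision of a given test. The good behaviour of two-valued scores among linear statistics parallels the minimal gross-error sensitivity of the median (Hampel, 1974).

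Blanc and Valiant (2024) and Vallinayagam, Pensia and Jog (2026) compare sample complexities under different kinds of contamination, including deletion. Those comparisons are up to polynomial or constant factors, and they do not concern inconclusive outcomes.

The closest mathematical results are isoperimetric. Harper (1966) finds the sets with the smallest Hamming neighbourhoods in the discrete cube. Danh and Daykin (1997) find the sets of binary words with the fewest subsequences of a given length. Neither theorem fixes the letter counts, and words with fixed counts form a vanishing fraction of the cube. For fixed counts, Christofides, Ellis and Keevash (2013) treat exchanges of letters, up to a constant factor. We know of no earlier sharp bound with fixed counts and separate allowances for the two letters.

Our proof borrows three ideas. Reading a word sequentially and intervening at influential letters is due to Lichtenstein, Linial and Saks (1989). Induction with a Gaussian profile is in the spirit of Bobkov (1997). Lemma B.1 adapts the entropy coupling of Marton (1986).

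## 3 Main Results

Section 3.1 bounds the outcome probabilities of every rank test. Section 3.2 shows that the bounds are attained and compares them with the Ansari–Bradley test. Section 3.3 gives further consequences.

### 3.1 Bounding the conclusive outcomes

Given a sequence of rank tests, let $\beta$ be the limiting probability of rejection with complete data. Let $P_1$ and $P_0$ be the limiting probabilities of a significant and a non-significant outcome. These limits exist along subsequences, and the results apply to each such subsequence.

**Theorem 3.1.** *Under Condition 2.2, every sequence of rank tests satisfies*
$$P_1\le\Phi\big(\Phi^{-1}(\beta)-2\sqrt{\sigma_X\sigma_Y}\big),\tag{1}$$
$$P_0\le\Phi\big(\Phi^{-1}(1-\beta)-2\sqrt{\sigma_X\sigma_Y}\big),\tag{2}$$
$$P_0\le\Phi\big(\Phi^{-1}(1-P_1)-2(\sigma_X+\sigma_Y)\big).\tag{3}$$

*Proof.* See Section D of the Supplementary Material. ∎

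The geometric mean in (1) and (2) vanishes if only one sample is incomplete. Inequality (3) shows that even then a test cannot protect both of its conclusions.

All three inequalities come from one statement about words. Fix a Lipschitz function $v$ on $[0,1]$. For $a+b\le N$, let $\nu_{a,b}$ be the uniform distribution on $\mathcal W(a,b)$, and define
$$\mu_{a,b}(w)\propto e^{\mathcal E(w)},\qquad \mathcal E(w)=N^{-1/2}\sum_{j=1}^{a+b}v(j/N)\,\mathrm I(w_j=\mathrm X).$$
We omit the subscripts when they are clear. The choice $v=0$ is the null distribution, and other choices approximate local alternatives.

Take non-negative integers $k_0,l_0,k_1,l_1$, which we call *budgets*. For $A\subset\mathcal W(n-k_0,m-l_0)$, let $\Gamma(A)$ be the set of words in $\mathcal W(n-k_1,m-l_1)$ that share a completion with some word of $A$. Put
$$x=\frac{qk_0+pl_1}{\kappa},\qquad y=\frac{pl_0+qk_1}{\kappa}.\tag{4}$$

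**Theorem 3.2.** *Suppose that $v$ is fixed, $p$ is bounded away from 0 and 1, and the budgets are $O(\sqrt N)$. Then, uniformly in $A$,*
$$\mu(\Gamma(A))\ge\Phi\big(\Phi^{-1}(\mu(A))+2\sqrt{xy}\big)-o(1).$$

*Proof.* See Section C of the Supplementary Material. ∎

The proof reads a random word one letter at a time and builds a word of $A$ alongside it. It copies each letter unless that letter has a large effect on the chance of finishing in $A$, in which case it intervenes at the cost of some budget.

### 3.2 Tests attaining the bounds

Let $J$ be a right-continuous function of bounded variation on $[0,1]$ with $\int J=0$ and $\int J^2=1$. Write $J^+=\sup J$ and $J^-=-\inf J$, both taken over $(0,1)$. For a complete word $w$, define
$$T_J=\kappa\sum_{j=1}^N J\Big(\frac j{N+1}\Big)\Big\{\frac{\mathrm I(w_j=\mathrm X)}n-\frac{\mathrm I(w_j=\mathrm Y)}m\Big\}.$$
Let $T_J'$ be the same statistic computed from the observed samples, using their sizes.

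**Proposition 3.3.** *Under Condition 2.2, $T_J$ and $T_J'$ have the same limiting distribution $\mathrm N(\theta,1)$, where $\theta=0$ under the null hypothesis. The extremes over all completions satisfy*
$$\min T_J=T_J'-\sigma_XJ^--\sigma_YJ^++o_P(1),$$
$$\max T_J=T_J'+\sigma_XJ^++\sigma_YJ^-+o_P(1).$$

*Proof.* See Section D of the Supplementary Material. ∎

For the test that rejects when $T_J>c$, put $z=\theta-c$. The proposition gives $\beta=\Phi(z)$ and
$$P_1=\Phi(z-\sigma_XJ^--\sigma_YJ^+),\qquad P_0=\Phi(-z-\sigma_XJ^+-\sigma_YJ^-).\tag{5}$$

For $r>0$, let $J_r$ equal $r$ on two symmetric tails of total length $1/(1+r^2)$, and $-1/r$ between them. This is a scale score with $J_r^+=r$ and $J_r^-=1/r$. The case $r=1$ gives the quartile test (Westenberg, 1948).

By (5), equality holds in (1) when $r=\sqrt{\sigma_X/\sigma_Y}$, in (2) when $r=\sqrt{\sigma_Y/\sigma_X}$, and in (3) when $r=1$. If exactly one of $\sigma_X,\sigma_Y$ is zero, equality in (1) or (2) is approached as $r$ tends to 0 or $\infty$. Each inequality of Theorem 3.1 is therefore sharp.

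The Ansari–Bradley score is $J(u)=\sqrt{48}\,(|u-\tfrac12|-\tfrac14)$, which has $J^+=J^-=\sqrt3$. Adding (1) and (2), and comparing with (5), gives the central result.

**Corollary 3.4.** *Assume Condition 2.2 with $\sigma_X=\sigma_Y=\tau/2$. Every sequence of rank tests with $\beta=\Phi(z)\in(0,1)$ is inconclusive with limiting probability at least*
$$\Phi(z+\tau)-\Phi(z-\tau).\tag{6}$$
*The one-sided quartile test attains (6) at every level, under the null hypothesis and every local alternative. For the one-sided Ansari–Bradley test the probability is (6) with $\sqrt3\,\tau$ in place of $\tau$.*

Expression (6) increases strictly with $\tau$, so $\sqrt3$ is the exact factor available at equal $\beta$. Under the null hypothesis, this compares tests of equal size. Under an alternative, the quartile test may have less complete-data power, so it is not claimed to be uniformly preferable.

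Zeng et al. (2025) use the two-sided Ansari–Bradley test. By Proposition 3.3, its limiting null probability of being inconclusive at level $\alpha$ is
$$\Pr\big(\big|\,|Z|-\Phi^{-1}(1-\alpha/2)\,\big|<\sqrt3\,\tau\big),\qquad Z\sim\mathrm N(0,1).$$

### 3.3 Further consequences

The first consequence covers a fixed missing fraction, however small.

**Corollary 3.5.** *Assume Condition 2.2, except that $\sigma_X,\sigma_Y\to\infty$. Every sequence of rank tests with $\beta\in(0,1)$ is inconclusive with probability tending to one.*

*Proof.* Fix $\tau$, and reveal missing values, chosen independently of the data, until $\sigma_X,\sigma_Y\to\tau/2$. A conclusive outcome stays conclusive, so (6) is still a lower bound. Now let $\tau\to\infty$. ∎

The second shows that no way of constructing a valid rank test avoids conservativeness.

**Corollary 3.6.** *Let a test reject when the observed word lies in $A\subset\mathcal W(n-k,m-l)$. Suppose its Type I error is at most $\alpha$ for every rule that selects the missing values after seeing the complete data. Then, under Condition 2.2 and the null hypothesis, its limiting rejection probability is at most $\Phi(\Phi^{-1}(\alpha)-2\sqrt{\sigma_X\sigma_Y})$.*

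*Proof.* Let $R$ consist of all completions of words in $A$. One selection rule produces a word of $A$ whenever the complete word lies in $R$. Hence $\nu(R)\le\alpha$. Every word of $A$ is significant for $R$, so (1) applies. ∎

A weaker form of (3) holds in finite samples and beyond rank tests. It is a direct application of the bounded differences inequality (McDiarmid, 1989).

**Proposition 3.7.** *Consider any Borel rejection region that is invariant under permutations within each sample, and allow arbitrary real imputations. Suppose $k,l\ge1$ and the observed values are independent, with any distributions. Then*
$$\Pr(\text{significant})\Pr(\text{non-significant})\le\exp\Big\{-\Big(\frac{n-k}{k^2}+\frac{m-l}{l^2}\Big)^{-1}\Big\}.$$

*Proof.* See Section D of the Supplementary Material. ∎

## 4 Numerical illustration

The table gives the probability of an inconclusive outcome under the null hypothesis for tests of size 0.05. The entries evaluate the limiting formulas at $\tau=s\sqrt{2n}$. They are not simulations or finite-sample guarantees.

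| $n=m$ | $s$ | Best rank test | Ansari–Bradley, one-sided | Ansari–Bradley, two-sided |
|---|---|---|---|---|
| 100 | 0.05 | 0.16 | 0.34 | 0.46 |
| 100 | 0.10 | 0.41 | 0.79 | 1.00 |
| 500 | 0.10 | 0.94 | 1.00 | 1.00 |

The first two rows show substantial room for improvement. In the third, almost all the inconclusiveness is unavoidable.

## 5 Conclusion

We have found how conclusive a sensitivity analysis over all imputations can be for non-randomised rank tests, near the null hypothesis and with order $\sqrt N$ missing values. For equal missing fractions the one-sided quartile test is optimal, and it improves on the one-sided Ansari–Bradley test by a factor of $\sqrt3$. The lower bound also applies to the Lepage test, however tightly its statistic is bounded.

The sharp results are asymptotic and assume distinct data. They do not cover fixed alternatives, against which a test can remain conclusive with a fixed missing fraction. Two questions remain open. One is the best bound among tests required to be two-sided. The other is the full trade-off between $P_0$ and $P_1$ at given $\beta$ when $\sigma_X\ne\sigma_Y$.

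# Supplementary Material

## A Distributions on words

Under $\nu$, the positions of the letters X are a sample without replacement. Hence
$$\operatorname{Var}_\nu\Big(\sum_jc_j\,\mathrm I(w_j=\mathrm X)\Big)\le\sum_jc_j^2.\tag{7}$$
Put $\xi=\mathcal E-\mathrm E_\nu\mathcal E$. Hoeffding's (1963) bound for such samples gives $\mathrm E_\nu e^{\lambda\xi}\le e^{\lambda^2\|v\|_\infty^2/2}$ for all real $\lambda$.

The density $\ell=d\mu/d\nu$ equals $e^\xi/\mathrm E_\nu e^\xi$, which is at most $e^\xi$. By the Cauchy–Schwarz inequality,
$$\mu(A)^2\le C_v\,\nu(A),\qquad C_v=e^{2\|v\|_\infty^2}.\tag{8}$$

Suppose two centred exponents $\xi,\xi'$ on one probability space both satisfy this exponential moment bound. Since $|e^\xi-e^{\xi'}|\le|\xi-\xi'|(e^\xi+e^{\xi'})$, their normalised densities satisfy
$$\mathrm E|\ell-\ell'|\le4\sqrt{C_v}\,\|\xi-\xi'\|_2.\tag{9}$$

**Lemma A.1.** *Let $a\le a'$ and $b\le b'$. If $A\subset\mathcal W(a,b)$, the words of $\mathcal W(a',b')$ containing a member of $A$ have uniform measure at least $\nu(A)$. If $B\subset\mathcal W(a',b')$, the words of $\mathcal W(a,b)$ contained in a member of $B$ have uniform measure at least $\nu(B)$.*

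*Proof.* Delete $a'-a$ randomly chosen letters X and $b'-b$ randomly chosen letters Y from a uniform word of $\mathcal W(a',b')$. The result is uniform on $\mathcal W(a,b)$, and this coupling gives both claims. ∎

Next we compute the distribution of the last letter. Write $\bar v(t)=t^{-1}\int_0^tv$.

**Lemma A.2.** *If $T=a+b\le N$ and $a,b\ge\varepsilon N$ for a fixed $\varepsilon>0$, then*
$$\mu_{a,b}(w_T=\mathrm X)=\frac aT+\frac{ab}{T^2}\,\frac{v(T/N)-\bar v(T/N)}{\sqrt N}+O(N^{-1}).$$
*Given the last letter, the remaining word has distribution $\mu_{a-1,b}$ or $\mu_{a,b-1}$.*

*Proof.* The second claim follows from the product form of $\mu$.

For the first, let $\omega_j=\exp\{v(j/N)/\sqrt N\}$, and let $e_i$ be the elementary symmetric polynomials in $\omega_1,\dots,\omega_{T-1}$. The odds that $w_T=\mathrm X$ are $\omega_Te_{a-1}/e_a$. Counting each $a$-element set once for each of its elements gives
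$$\frac{a\,e_a}{e_{a-1}}=\sum_{j<T}\omega_j\,\mu_{a-1,b}(w_j=\mathrm Y).$$
The probabilities on the right sum to $b$. Exchanging two positions changes the weight of a word by a factor $1+O(N^{-1/2})$, so each probability equals $b/(T-1)+O(N^{-1/2})$.

The right side is therefore $b\{1+\bar v(T/N)/\sqrt N+O(N^{-1})\}$. The odds are
$$\frac ab\Big\{1+\frac{v(T/N)-\bar v(T/N)}{\sqrt N}+O(N^{-1})\Big\},$$
which gives the formula. ∎

We will apply $\Gamma$ to shorter words while keeping $N,p,q,\kappa$ and $v$ fixed. A *configuration* consists of totals $(a,b)$ with $a+b\le N$, four budgets, and a set $A\subset\mathcal W(a_0,b_0)$, where
$$a_i=a-k_i,\qquad b_i=b-l_i,\qquad i=0,1.$$
Completions are now taken in $\mathcal W(a,b)$, so that $\Gamma(A)\subset\mathcal W(a_1,b_1)$. We write
$$M=\mu_{a_0,b_0}(A),\qquad V=\mu_{a_1,b_1}(\Gamma(A)).$$

**Lemma A.3.** *Uniformly over configurations with budgets $O(\sqrt N)$, we have $V\ge M-O(N^{-1/4})$.*

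*Proof.* Let $U$ be uniform on $\mathcal W(a,b)$. For $i=0,1$, obtain $w^i$ by deleting $k_i$ random letters X and $l_i$ random letters Y from $U$. Let $D$ be the set of deleted positions, and $D_X\subset D$ those that held an X. The word $w^i$ is uniform and independent of $(D,D_X)$.

Deletion shifts each retained position by $O(\sqrt N)$. Given $(D,D_X)$, the difference $\mathcal E(U)-\mathcal E(w^i)$ is therefore an affine function of the letters of $w^i$, with coefficients $O(N^{-1})$. By (7), its conditional variance is $O(N^{-1})$.

Its conditional mean is a constant plus
$$N^{-1/2}\Big\{\sum_{j\in D_X}v(j/N)-\frac{a_i}{a_i+b_i}\sum_{j\in D}v(j/N)\Big\}.$$
Both sums are over uniformly random sets of size $O(\sqrt N)$, so this expression has variance $O(N^{-1/2})$.

It follows that $\|\xi(w^0)-\xi(w^1)\|_2=O(N^{-1/4})$. Since $w^0\in A$ implies $w^1\in\Gamma(A)$, inequality (9) gives
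$$V\ge\mathrm E\{\ell(w^1)\,\mathrm I(w^0\in A)\}\ge M-O(N^{-1/4}).\qquad∎$$

## B A bound with unspecified constants

The following lemma will deal with the last few letters of a word.

**Lemma B.1.** *For all $c\in(0,1)$ and $p_*>0$ there are $C$ and $T_*$ with the following property. Suppose that $T=a+b\ge T_*$, that $a,b\ge p_*T$, and that*
$$\max(k_0,l_1)\ge C\sqrt T,\qquad\max(l_0,k_1)\ge C\sqrt T.$$
*If $A\subset\mathcal W(a_0,b_0)$ and $B\subset\mathcal W(a_1,b_1)$ both have uniform measure at least $c$, then some member of $A$ and some member of $B$ share a completion in $\mathcal W(a,b)$.*

*Proof.* We may lower any budget. To do so, replace the corresponding set by the words with the new letter counts that contain one of its members. By Lemma A.1 its measure does not decrease, and a common completion for the new sets is one for the old sets.

After interchanging the sets or the letters if necessary, the large budgets are either $k_0,l_0$ or $k_0,k_1$. Put $j=\lfloor C\sqrt T\rfloor$ and $i=\lceil C_1\sqrt T\rceil$. The constants $C_1,C_2,C_3$ below depend only on $c$ and $p_*$, and $C$ is chosen after them.

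*Case 1: $k_0$ and $l_0$ are large.* Put $\rho=a/T$, and lower the budgets to
$$k_0=\lfloor\rho j\rfloor,\qquad l_0=\lfloor(1-\rho)j\rfloor,\qquad k_1=l_1=0.$$
Let $Q$ be the distribution of independent letters, each equal to X with probability $\rho$. Let $\tilde A$ consist of the words of length $T-k_0-l_0+i$ that contain a member of $A$. Let $\tilde B$ consist of the words of length $T-i$ contained in a member of $B$.

Choose $C_1$ large. By Chebyshev's inequality, a $Q$-word of the first length has at least $a_0$ letters X and at least $b_0$ letters Y with probability at least $1/2$. Likewise, a $Q$-word of the second length has at most $a$ letters X and at most $b$ letters Y with probability at least $1/2$. Given its letter counts a $Q$-word is uniform, so Lemma A.1 gives $Q(\tilde A),Q(\tilde B)\ge c/2$.

Under $Q(\cdot\mid\tilde A)$, let $\rho_t$ be the conditional probability that letter $t$ is X given the preceding letters. The chain rule for relative entropy and Pinsker's inequality give
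$$\sum_t\mathrm E(\rho_t-\rho)^2\le\tfrac12\log(2/c).$$

Generate a word with distribution $Q(\cdot\mid\tilde A)$ from an infinite $Q$-sequence, using rejection sampling for each letter. Given the past, the expected number of letters discarded at stage $t$ is
$$\max\Big\{\frac{\rho_t}{\rho},\frac{1-\rho_t}{1-\rho}\Big\}-1\le\frac{|\rho_t-\rho|}{p_*}.$$
By the Cauchy–Schwarz and Markov inequalities, at most $C_2\sqrt T$ letters are discarded in total, with probability at least $1-c/4$.

Choose $C$ so that $k_0+l_0\ge2i+C_2\sqrt T$. With positive probability, the first $T-i$ letters of the sequence both contain a member of $\tilde A$ and form a member of $\tilde B$. Hence a member of $B$ contains a member of $A$.

*Case 2: $k_0$ and $k_1$ are large.* Lower the budgets to $k_0=k_1=j$ and $l_0=l_1=0$. Encode a word by the $b+1$ counts of letters X before, between and after its letters Y. Inserting an X increases one count by one. Two words at $\ell^1$ distance at most $2j$ share a completion, given by their coordinatewise maximum with further letters X added if needed.

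Give the counts independent geometric distributions on $\{0,1,\dots\}$ with mean $(a-j)/(b+1)$. Their variances are bounded in terms of $p_*$, and the vector is uniform given its sum. For large $C_1$, the sum is within $i$ of $a-j$ with probability at least $1/2$. By Lemma A.1, the $\ell^1$ neighbourhoods of radius $i$ of $A$ and of $B$ each have probability at least $c/2$.

The distance to $A$ is 1-Lipschitz in each coordinate. The Efron–Stein inequality bounds its variance by the sum of the coordinate variances, which is at most $C_3T$. Chebyshev's inequality now gives
$$\operatorname{dist}(A,B)\le2i+2\sqrt{2C_3T/c}.$$
This is at most $2j$ when $C$ is large. ∎

## C Proof of Theorem 3.2

It suffices to consider subsequences along which the initial values in (4) converge, say to $x_*$ and $y_*$. If $x_*y_*=0$, Lemma A.3 gives the result. We therefore assume that both are positive.

### C.1 Moves between configurations

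For any configuration, define $x,y$ by (4), and put $t=(a_1+b_1)/N$. Let $\pi_i$ be the probability that the last letter is X under $\mu_{a_i,b_i}$.

Define $A_X=\{w:w\mathrm X\in A\}$ and $A_Y=\{w:w\mathrm Y\in A\}$, with measures $M_X$ and $M_Y$. With $\Delta=M_X-M_Y$, Lemma A.2 gives
$$M_X=M+(1-\pi_0)\Delta,\qquad M_Y=M-\pi_0\Delta.$$

Draw a word $w'$ from $\mu_{a_1,b_1}$, to be revealed from right to left. We use the following moves.

- **Copy.** Reveal and remove the last letter of $w'$. Replace $A$ by $A_X$ or $A_Y$ accordingly. The budgets are unchanged.
- **Skip Y**, available if $l_0\ge1$. Reveal the last letter of $w'$. If it is X, proceed as in Copy. If it is Y, remove it, keep $A$, and reduce $l_0$ by one.
- **Force X**, available if $k_1\ge1$. Reveal nothing, replace $A$ by $A_X$, and reduce $k_1$ by one.
- **Skip X** and **Force Y** are the same moves with the letters interchanged. They use $k_0$ and $l_1$ respectively.

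Each move reduces one of the totals $a,b$ by one. Appending the corresponding letter to a common completion after the move gives a common completion before it. Hence every move satisfies
$$V\ge\mathrm E(V_{\text{next}}\mid\text{past}).\tag{10}$$

We call Skip Y and Force X *pushes towards X*. One of them is available whenever $y>0$. Similarly, a push towards Y is available whenever $x>0$.

### C.2 The potential and the stopping rule

Fix a small $\eta>0$, a number $r$ with $0<r<\min(x_*,y_*)$, and a large $K$. Define
$$\bar x=x-r,\qquad\bar y=y-r,\qquad g=2\sqrt{\bar x\bar y/t},\qquad h=H(g),$$
where $H(g)=K\tanh(g/K)$. Note that $0<H'\le1$ and $0\le H(g)\le\min(g,K)$. The potential is
$$\Psi(M,x,y,t)=\Phi(Z+h),\qquad Z=\Phi^{-1}(M).$$
The amount $r$ is held in reserve for Lemma B.1.

Choose $c\in(0,\eta)$ with $\Phi(\Phi^{-1}(c)+K)\le\eta$. Then choose a small $\varepsilon>0$, as specified in Section C.4. These constants stay fixed as $N\to\infty$. We stop as soon as one of the following holds:

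1. $M\le c$;
2. $M\ge1-\eta$ or $g\le\eta$;
3. $t\le\varepsilon$;
4. $|a_1/(a_1+b_1)-p|>N^{-1/4}$.

Before stopping, put $\delta=\kappa\Delta/\phi(Z)$, and let subscripts $x,y,t$ denote partial derivatives. The strategy is:

- push towards X if $\delta\ge h_y$;
- push towards Y if $\delta\le-h_x$;
- copy otherwise.

The variables $\bar x,\bar y$ never increase, and they change by $O(N^{-1/2})$ in one move. Before stopping we have $\bar x\bar y>\eta^2\varepsilon/4$, so both are bounded away from zero. They remain positive after the final move. In particular, the required pushes are always available.

Before stopping, $(M,x,y,t)$ thus lies in a fixed compact set, on a neighbourhood of which $\Psi$ is smooth. All error terms below are uniform over this set and over $A$. We use
$$\Psi_M=\frac{\phi(Z+h)}{\phi(Z)},\qquad\Psi_{MM}=-\frac{h\,\phi(Z+h)}{\phi(Z)^2},$$
together with $\Psi_u=\phi(Z+h)h_u$ for $u\in\{x,y,t\}$.

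### C.3 The expected change in the potential

By Lemma A.2 and stopping condition 4, we have $\pi_0,\pi_1=p+O(N^{-1/4})$.

*Pushes.* Consider a push towards X. Here
$$\Delta\ge\Delta_*:=\phi(Z)h_y/\kappa,\qquad\Psi_M\Delta_*=\Psi_y/\kappa.$$
The move either leaves $M$ unchanged or adds $(1-\pi_0)\Delta$ to it. Since $\Psi$ is increasing in $M$ on $[0,1]$, replacing $\Delta$ by $\Delta_*$ gives a lower bound. As $\Delta_*=O(N^{-1/2})$, Taylor's theorem then applies.

Force X reduces $y$ by $q/\kappa$. It changes $\Psi$ by at least
$$(1-\pi_0)\Psi_M\Delta_*-q\Psi_y/\kappa-O(N^{-1})\ge-O(N^{-3/4}).$$
Skip Y reduces $y$ by $p/\kappa$ when the revealed letter is Y. Its expected change is at least
$$\pi_1(1-\pi_0)\Psi_M\Delta_*-(1-\pi_1)p\,\Psi_y/\kappa-O(N^{-1})\ge-O(N^{-3/4}).$$
Pushes towards Y are symmetric.

*Copies.* Here $-h_x<\delta<h_y$, so $\Delta=O(N^{-1/2})$. The lengths $a_0+b_0$ and $a_1+b_1$ differ by $O(\sqrt N)$, so the terms involving $v$ in Lemma A.2 differ by $O(N^{-1})$. Therefore
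$$\pi_1-\pi_0=\frac{a_1(l_1-l_0)+b_1(k_0-k_1)}{(a_0+b_0)(a_1+b_1)}+O(N^{-1})=\frac{\kappa(x-y)}{tN}+O(N^{-3/4}).$$

The increment of $M$ has mean
$$(\pi_1-\pi_0)\Delta=\frac{\phi(Z)(x-y)\delta}{tN}+O(N^{-5/4}).$$
Since $\kappa^2=pqN$, its second moment is
$$pq\Delta^2+O(N^{-5/4})=\frac{\phi(Z)^2\delta^2}{N}+O(N^{-5/4}).$$
Also, $t$ decreases by $1/N$. The expected change in $\Psi$ is thus
$$\frac{\phi(Z+h)}N\Big\{-h_t+\frac{(x-y)\delta}t-\frac{h\delta^2}2\Big\}+O(N^{-5/4}).\tag{11}$$

We show that the expression in braces is non-negative. With $H'=H'(g)$, we have
$$h_t=-\frac{H'g}{2t},\qquad h_x=\frac{H'g}{2\bar x},\qquad h_y=\frac{H'g}{2\bar y}.$$
Write $\delta=H'd$, so that $-g/(2\bar x)<d<g/(2\bar y)$. Using $HH'\le g$, $x-y=\bar x-\bar y$ and $g^2=4\bar x\bar y/t$, the expression in braces is at least
$$H'\Big\{\frac g{2t}+\frac{(\bar x-\bar y)d}t-\frac{gd^2}2\Big\}=\frac{H'g}2\Big(\frac g{2\bar y}-d\Big)\Big(d+\frac g{2\bar x}\Big)\ge0.$$
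This factorisation is what determines the constant $2\sqrt{xy}$.

*Summing.* There are at most $N$ moves. Each push spends a unit of budget with conditional probability bounded away from zero, so the expected number of pushes is $O(\sqrt N)$. Adding the errors gives
$$\mathrm E\Psi_{\text{stop}}\ge\Psi_{\text{start}}-O(N^{-1/4}).\tag{12}$$

### C.4 The final configuration

Stopping condition 4 requires a prefix of $w'$, of length at least $\varepsilon N-1$, whose proportion of letters X differs from $p$ by more than $N^{-1/4}$. The proportion in the whole word is $p+O(N^{-1/2})$. Hoeffding's inequality and a union bound show that this event has probability $o(1)$ under $\nu$. By (8), the same holds under $\mu$.

Outside this event, we claim that $V\ge\Psi-\eta-o(1)$ at the stopping time.

If $M\le c$, then $\Psi\le\eta$ by the choice of $c$, and the claim is immediate.

If $M\ge1-\eta$ or $g\le\eta$, then $\Psi\le M+\eta$, and Lemma A.3 gives the claim.

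In the remaining case, $M>c$ and $\varepsilon-1/N<t\le\varepsilon$. The total $T=a+b$ tends to infinity and is at most $2\varepsilon N$ for large $N$. Both $a/T$ and $b/T$ exceed a constant $p_*>0$ that does not depend on $\varepsilon$. Since $x,y\ge r$, we have
$$\max(k_0,l_1)\ge r\kappa,\qquad\max(l_0,k_1)\ge r\kappa.$$

Let $C$ be the constant of Lemma B.1 for $p_*$ and the measure $c^2/C_v$. We choose $\varepsilon$ so small that $r\kappa\ge C\sqrt{2\varepsilon N}$. Suppose the complement of $\Gamma(A)$ had $\mu$-measure at least $c$. By (8), both it and $A$ would have uniform measure at least $c^2/C_v$. Lemma B.1 would then give a common completion, contradicting the definition of $\Gamma(A)$. Hence $V\ge1-c\ge\Psi-\eta$, which proves the claim.

Combining the claim with (10) and (12), we obtain
$$V_{\text{start}}\ge\mathrm EV_{\text{stop}}\ge\Psi_{\text{start}}-\eta-o(1).$$
At the start, $t\to1$, so
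$$h\to K\tanh\Big(\frac2K\sqrt{(x_*-r)(y_*-r)}\Big).$$
Letting $\eta\to0$, $r\to0$ and $K\to\infty$ completes the proof. ∎

## D Proofs of the statistical results

**Proof of Theorem 3.1.** We first show that the complete and observed words are approximately distributed as $\mu$. Under the null hypothesis this is exact, with $v=0$.

For a local alternative, let $F$ be the distribution function of $f$, and fix $\eta>0$. Choose mean-zero Lipschitz functions $v_i$ within $\eta$ of $s_i\circ F^{-1}$ in $L^2(0,1)$. For large $N$, the density proportional to $f\exp(v_i\circ F/\sqrt N)$ is within Hellinger distance $O(\eta/\sqrt N)$ of $f_{i,N}$. Substituting these densities changes the joint distribution of the samples by $O(\eta)$ in total variation.

Put $v=v_1-v_2$, and let $u_j$ be the ordered pooled values after applying $F$. Given these values, the word has probability proportional to
$$\exp\Big\{N^{-1/2}\sum_jv(u_j)\,\mathrm I(w_j=\mathrm X)\Big\}.$$
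For both the complete and the observed data, $\max_j|u_j-j/N|\to0$ in probability. By (7) and (9), each word's distribution is within $O(\eta)+o(1)$ of the corresponding $\mu$ in total variation. We may therefore apply Theorem 3.2 and afterwards let $\eta\to0$.

Let $S_1$ and $S_0$ be the sets of significant and non-significant observed words. With budgets $(k_0,l_0,k_1,l_1)=(k,l,0,0)$, we have $x=\sigma_X$ and $y=\sigma_Y$. Moreover, $\Gamma(S_1)\subset R$ and $\Gamma(S_0)\subset R^c$. This gives (1) and (2).

With budgets $(k,l,k,l)$, we have $x=y=\sigma_X+\sigma_Y$. No word of $S_1$ shares a completion with a word of $S_0$, so $\Gamma(S_1)\cap S_0=\emptyset$. This gives (3). ∎

**Proof of Proposition 3.3.** Let $F',G'$ be the empirical distribution functions of the normalised ranks of the two observed samples, and put $B'=\kappa(F'-G')$. Under the null hypothesis or a local alternative, the two-sample rank process converges weakly to a Brownian bridge plus a continuous drift, which is zero under the null hypothesis (see Hájek, Šidák and Sen, 1999).

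The limit is the same for the complete and observed samples, since the ratios of their sizes tend to one. Integration by parts gives the stated normal limits. Also, $F'(u)$ and $G'(u)$ converge to $u$ uniformly, in probability.

For any completion, let $\hat F,\hat G$ be the corresponding functions for the completed samples. Let $F^*,G^*$ be those for the imputed values alone, using their ranks in the completion. Imputation moves each normalised rank by $O(N^{-1/2})$. Hence, for some $u'=u+O(N^{-1/2})$,
$$\kappa(\hat F-\hat G)(u)=B'(u')+\sigma_X\{F^*(u)-F'(u')\}-\sigma_Y\{G^*(u)-G'(u')\}.$$
By asymptotic equicontinuity of $B'$, this equals
$$B'(u)+\sigma_X\{F^*(u)-u\}-\sigma_Y\{G^*(u)-u\}+o_P(1),$$
uniformly in $u$ and in the completion. Since $J$ has bounded variation and mean zero, integration by parts gives
$$T_J=T_J'+\sigma_X\int J\,dF^*-\sigma_Y\int J\,dG^*+o_P(1).$$
Each integral lies in $[-J^-,J^+]$. Either endpoint can be approached by placing all the imputed values of that sample near a suitable rank. This gives both extremes. ∎

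**Proof of Proposition 3.7.** Suppose two observed data sets differ in at most $k$ entries of the first sample and at most $l$ entries of the second. They share a completion up to permutation: append to each the differing entries of the other, and pad both with the same values.

Give the coordinates of the two samples weights $1/k$ and $1/l$. The significant and non-significant events are then at weighted Hamming distance at least one. By inner regularity we may replace them by compact subsets, which we may assume are non-empty.

Let $D$ be the distance to the significant set, and put $w=(n-k)/k^2+(m-l)/l^2$. The bounded differences inequality gives
$$\Pr(D=0)\le e^{-2(\mathrm ED)^2/w},\qquad\Pr(D\ge1)\le e^{-2(1-\mathrm ED)_+^2/w}.$$
The product is at most $e^{-1/w}$. ∎
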